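# Exact Reduction of Integer Variables along a Lissajous Curve, and Undecidability of the Continuous Skolem Problem with Exponential Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Alienor method replaces several variables by one by moving along a curve, such as a Lissajous curve. It requires a bounded domain and introduces an error. This paper shows that, for integer variables, the reduction can be unbounded and exact. We use the ninety frequencies $\omega_r=\sum_{q\ge0}1/(90q+r)!$, $0\le r<90$. From any integer polynomial $P$ in eleven variables we compute a polynomial in $x$, $\sin\omega_rx$ and $\cos\omega_rx$ whose supremum is $+\infty$ if $P$ has an integer zero and $-1$ otherwise. Its coefficients lie in $K=\mathbb Q(\cos(\pi/90),\omega_0,\dots,\omega_{89})$, a field where equality and order are decidable. Consequently, for one fixed linear differential equation with constant coefficients in $K$, no algorithm decides from initial values in $K$ whether the solution has a zero. The frequencies are transcendental, and the case of algebraic coefficients is not settled here.

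**Subject Areas**

Numerical Mathematics, Computability, Number Theory

**Keywords**

Global Optimization, Alienor Method, Lissajous Curve, Continuous Skolem Problem, Hilbert's Tenth Problem

## 1. Introduction

A function of one variable looks easier to optimize than a function of many. The Alienor method builds on this impression: it restricts the objective to a curve that passes near every feasible point. Two questions follow. How much of a multivariate problem can one simple curve carry? And can the resulting univariate problem be solved exactly?

Ammar and Cherruault [1] and Mora and Cherruault [2] developed the method and its $\alpha$-dense curves. Yahyaoui and Ammar [3] composed a plane Lissajous curve with itself in order to optimize Hölder functions on a cube. The same pattern of composition, applied to $x\sin x$ and $x\sin x^3$, underlies the theorem of Richardson [4] that the sign of an elementary function of one variable is undecidable. Caviness [5] and Wang [6] refined that theorem. Laczkovich [7] reduced the generators to $x$, $\sin x^n$ and $\sin(x\sin x^n)$. All of these undecidability proofs use sines with nonlinear arguments.

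A plain Lissajous curve has only linear arguments. Polynomials in $x$, $\sin\omega x$ and $\cos\omega x$ solve linear differential equations with constant coefficients. Deciding whether a solution of such an equation vanishes on $[0,\infty)$ is the *continuous Skolem problem*. Bell, Delvenne, Jungers and Blondel [8] and Chonev, Ouaknine and Worrell [9] obtained hardness results and decidable cases for algebraic data, where the general problem remains open. The closest work is that of Collins, Hanzon and Neumann [10]. They show that a decision procedure over a computable discrete field containing $\pi$ would compute the irrationality exponents of its elements. From this they exhibit a computable field over which the problem is undecidable.

In this paper, undecidability is obtained with classical constants: finitely many algebraic numbers and exponentials of roots of unity. It holds for a single differential equation. The reason is that one fixed Lissajous curve carries every Diophantine equation in eleven unknowns. In particular, Richardson's theorem holds, with these constants, for unnested sines of linear arguments.

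Section 2 describes the rational approximations of the frequencies. They come from Hermite's integrals [11], and we claim no novelty for that construction. Roy [12] also uses Hermite's approximations to control whole lattices. Section 3 contains the new step: one inequality recognizes a family of exceptionally good approximations, and arbitrary integer vectors can be read from their errors. Section 4 draws the consequences, and Section 5 gives a numerical illustration.

## 2. Simultaneous Approximation of the Frequencies

Let $p\ge4$ be even. The norm $|\cdot|$ is the maximum norm. Unless stated otherwise, the constants in $O$, $\lesssim$ and $\asymp$ depend only on $p$.

### 2.1. The Frequencies

***Definition* 1.** For $0\le r<p$, set

$$\omega_r=\sum_{q\ge0}\frac1{(pq+r)!}=\frac1p\sum_{\zeta^p=1}\zeta^{-r}e^{\zeta},\qquad K=\mathbb Q\left(\cos\frac\pi p,\omega_0,\dots,\omega_{p-1}\right).$$

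The Lindemann–Weierstrass theorem says that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers [13, Theorem 1.4]. Hence the $\omega_r$ are transcendental and linearly independent over $\mathbb Q$.

A rational polynomial in the generators of $K$ is a linear combination of such exponentials. Whether it vanishes is decided by collecting terms. If it does not vanish, its sign is found by approximation. Thus equality and order in $K$ are decidable.

We identify $\mathbb R^p$ with the algebra $\mathbb R[a]/(a^p-1)$ through the basis $1,a,\dots,a^{p-1}$. An element is determined by its values at the $p$-th roots of unity. In this algebra,

$$\omega=\sum_r\omega_ra^r=e^a,\qquad e^{-a}=\sum_r(-1)^r\omega_ra^r.$$

***Definition* 2.** The linear forms $X,\theta_1,\dots,\theta_{p-1}$ on $\mathbb R^p$ are given by

$$e^{-a}N=X(N)+\sum_{j=1}^{p-1}\theta_j(N)a^j.$$

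The form $X$ measures position along the line $\mathbb R\omega$, and $\theta=(\theta_j)$ measures the deviation from that line. This change of coordinates has determinant $\prod_\zeta e^{-\zeta}=1$.

### 2.2. Sequence of Bases

Set $\varepsilon_n=1/(p^nn!)$. For $n,l\ge0$, define $H_{n,l}\in\mathbb R^p$ by

$$H_{n,l}(\zeta)=\varepsilon_ne^\zeta\int_\zeta^{+\infty}(t^p-1)^nt^le^{-t}\,dt\qquad(\zeta^p=1).$$

The right side is a polynomial in $\zeta$ with rational coefficients.

***Proposition* 1.** The formula $V_{(p-1)n+l}=H_{n,l}$, for $0\le l\le p-1$, defines a sequence $(V_m)_{m\ge0}$. Any $p$ consecutive terms form a basis of $\mathbb Z^p$.

*Proof.* Integrating the derivative of $(t^p-1)^{n+1}t^le^{-t}$ gives

$$H_{n+1,0}=H_{n,p-1},\qquad H_{n+1,l}=H_{n,p-1+l}+lH_{n+1,l-1}\quad(l\ge1).$$

The first identity shows that $V_m$ is well defined. In the second, write $t^{p-1+l}=t^{l-1}(t^p-1)+t^{l-1}$. This yields

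$$H_{n+1,l}=\big(p(n+1)+l\big)H_{n+1,l-1}+H_{n,l-1}.\tag{1}$$

So, for $m\ge p$, the vector $V_m-V_{m-p}$ is an integer multiple of $V_{m-1}$. The first $p$ vectors are $H_{0,l}=a^l+la^{l-1}+\dots+l!$, which form a basis. The result follows by induction. ∎

For $1\le j\le p-1$ and $l\ge0$, set

$$\gamma_j=\frac{(-1)^j\,\Gamma(j/p)}{p\,(j-1)!},\qquad g_l(t)=(1-t)(2-t)\cdots(l-t),\qquad g_0=1.$$

The polynomials $g_l$ form a basis of $\mathbb Z[t]$.

***Proposition* 2.** For $n\ge1$, $0\le l\le p-1$ and $1\le j\le p-1$,

$$\theta_j(H_{n,l})=(-1)^n\gamma_j\,\varepsilon_n\,n^{-j/p}\big(g_l(j)+O(1/n)\big),\tag{2}$$

$$X(H_{n,l})=\sqrt p\,(2\pi n)^{(1-p)/2}\,\varepsilon_n^{1-p}\,(pn)^l\big(1+O(1/n)\big).\tag{3}$$

*Proof.* Let $B_n(i)=\int_0^1(1-t^p)^nt^{i-1}dt$. This beta integral decreases in $i$, and for $1\le i\le2p$,

$$B_n(i)=\frac{\Gamma(i/p)}p\,n^{-i/p}\big(1+O(1/n)\big).$$

Write $\int_\zeta^\infty=\int_0^\infty-\int_0^\zeta$ and expand $e^{-t}$ in the last integral. We get

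$$\frac{e^{-a}H_{n,l}}{\varepsilon_n}=\int_0^\infty(t^p-1)^nt^le^{-t}dt-(-1)^n\sum_{q\ge0}\frac{(-1)^q}{q!}B_n(l+q+1)\,a^{l+q+1}.$$

Consider the coefficient of $a^j$. If $l<j$, the term $q=j-1-l$ gives the main term of (2). If $l\ge j$, that term is absent and $g_l(j)=0$. The other terms total $O(B_n(j+p))=O(n^{-1-j/p})$. This proves (2).

For $t\ge1$ we have $t^{pn}-nt^{p(n-1)}\le(t^p-1)^n\le t^{pn}$. Hence the integral over $[0,\infty)$ is $(pn+l)!\,(1+O(1/n))$. The series contributes $O(1)$ to the constant coefficient. Stirling's formula now gives (3). ∎

### 2.3. Coordinates of an Arbitrary Integer Vector

For $m=(p-1)n+l$ with $n\ge1$ and $0\le l\le p-2$, set $j(m)=l+1$ and $\sigma_m=\varepsilon_nn^{-j(m)/p}$. For $N\in\mathbb Z^p$ and large $m$, define

$$\tau_m=\frac{|\theta_{j(m)}(N)|}{\sigma_m},\qquad\chi_m=\frac{|X(N)|}{X(V_{m+p-1})},\qquad T_m=\max(\tau_m,\dots,\tau_{m+p-2},\chi_m).$$

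***Proposition* 3.** There are $m_0$ and $\beta>0$, depending only on $p$, with the following property. Let $m\ge m_0$, and let $N=\sum_{i=0}^{p-1}y_iV_{m+i}$ be a nonzero integer vector. Then:

(a) $|y|\asymp T_m$ and $T_m\ge\beta$;

(b) $|X(N)|\prod_j|\theta_j(N)|\asymp\chi_m\tau_m\cdots\tau_{m+p-2}$;

(c) if $\tau_m<\beta$, then $T_m\ge\beta m\tau_m$.

*Proof.* Let $\mathcal M$ be the matrix of the forms

$$\frac{\theta_{j(m)}}{\sigma_m},\ \dots,\ \frac{\theta_{j(m+p-2)}}{\sigma_{m+p-2}},\ \frac X{X(V_{m+p-1})}$$

in the basis $V_m,\dots,V_{m+p-1}$. Each $\theta_j$ occurs exactly once.

Consider the row belonging to $m+i=(p-1)n+l$, with $0\le i,l\le p-2$, and put $j=l+1$. The columns are of three kinds, which we estimate by (2).

- For $H_{n-1,l'}$, necessarily $l'\ge j$. The entry is $O(1)$, because $g_{l'}(j)=0$ and $\varepsilon_{n-1}=pn\varepsilon_n$.
- For $H_{n,l'}$, the entry is $\pm\gamma_jg_{l'}(j)+O(1/n)$. Here $g_l(j)\ne0$, and $g_{l'}(j)=0$ for $l'>l$.
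- For $H_{n+1,l'}$, the entry is $O(1/n)$.

By (3), the last row is $(O(1/m),\dots,O(1/m),1)$. So, for large $m$, the matrix $\mathcal M$ is bounded, its diagonal entries have modulus $\asymp1$, and its entries above the diagonal are $O(1/m)$. It follows that $|\det\mathcal M|\asymp1$ and that $\mathcal M^{-1}$ is bounded. Since $y$ is a nonzero integer vector, this gives (a).

Without the normalizing factors, the determinant is $\pm1$. Hence $X(V_{m+p-1})\sigma_m\cdots\sigma_{m+p-2}\asymp1$, which gives (b).

The first row gives $|\mathcal M_{00}y_0|=\tau_m+O(T_m/m)$. Suppose that $T_m<\beta m\tau_m$, with $\beta$ small. Then $\tau_m>0$ and $\tau_m/2\le|\mathcal M_{00}y_0|\le2\tau_m$. So the integer $y_0$ is nonzero, and $\tau_m\ge|\mathcal M_{00}|/2\ge\beta$. This proves (c). ∎

## 3. Reduction along the Lissajous Curve

Let $\nu\ge1$ be the number of integer variables. From now on,

$$k=4\nu-1,\qquad h=k+2,\qquad p=2h=8\nu+2.$$

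Thus $k$ is odd, $p\ge10$ and $(p-1)/2=k+3/2$.

### 3.1. The Lissajous Curve

***Definition* 3.** The curve is $x\mapsto(\sin\omega_rx,\cos\omega_rx)_{0\le r<p}$. A *Lissajous polynomial* is a polynomial over $K$ in $x$ and the coordinates of this curve. It is *trigonometric* if $x$ occurs only inside the sines and cosines.

With indices taken modulo $p$, set

$$S_j(x)=\sum_{r=0}^{p-1}(-1)^{j-r}\omega_{j-r}\sin\omega_rx\quad(1\le j\le p-1),\qquad Q(x)=\sum_{r=0}^{p-1}(1-\cos\omega_rx).$$

Let $N\in\mathbb Z^p$ be such that $\delta=x\omega-2\pi N$ satisfies $|\delta|\le\pi$. Then $\sin\omega_rx=\delta_r+O(|\delta|^3)$ and $e^{-a}\delta=x-2\pi e^{-a}N$. Hence

$$S_j=-2\pi\theta_j(N)+O(|\delta|^3),\qquad S_j=O(|\delta|),\qquad x=2\pi X(N)+O(|\delta|),\qquad Q\asymp|\delta|^2.\tag{4}$$

### 3.2. Description of the Reduction

To a vector $N=\sum_{l\le k}y_lH_{n,l}$ we attach the integer polynomial $g=\sum_{l\le k}y_lg_l$. By (2) and (4), $S_j$ is then nearly proportional to $\gamma_jn^{-j/p}g(j)$. In the ratio $S_{h+u}S_{h-u}/S_h^2$, the unknown scale and the powers of $n$ cancel. By the reflection formula, the gamma values leave only an algebraic factor:

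$$\kappa_u=\frac{\gamma_h^2}{\gamma_{h+u}\gamma_{h-u}}=\frac{(h+u-1)!\,(h-u-1)!}{(h-1)!^2}\cos\frac{\pi u}p\in K.$$

So the coefficients of $g(h+u)g(h-u)$ can be read from the curve, up to a common factor. Define functions $c_0,\dots,c_k$ of $x$ by the Vandermonde system

$$\sum_{q=0}^kc_q\,u^{2(k-q)}=\kappa_u\frac{S_{h+u}S_{h-u}}{S_h^2}\qquad(u=0,1,\dots,k).\tag{5}$$

The integer variables will be replaced by

$$\xi_i=\frac{c_{2i-1}}{c_0}\qquad(1\le i\le\nu).$$

We also need a test which guarantees that $N$ has the above form, with $y_k=\pm1$. Fix a small rational $\eta>0$, and let $\gamma=(2\pi)^{p+1}p^{2k+1}$. Choose rationals $\tilde\gamma_j$ and $\tilde\gamma$ that approximate $\gamma_j$ and $\gamma$ with relative error at most $\eta^2$. Set

$$s_j=\frac{S_j}{\tilde\gamma_j},\qquad\rho=\frac{s_2}{s_1},\qquad s=\frac{s_1}\rho,\qquad U=\frac{x^2(s^2c_0)^{p-1}}{\tilde\gamma\,\rho^{3p}},$$

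$$W=\frac1{\eta^2}\sum_{j=3}^{p-1}\left(\frac{s_j}{s\rho^j}-1\right)^2+\left(\frac\rho{\eta c_0^p}\right)^2+\left(\frac Q{\rho^pS_{p-1}}\right)^2+\frac{U^2}4.\tag{6}$$

The function $D=S_1S_2S_{p-1}S_h^3c_0$ is a trigonometric Lissajous polynomial. Each of $\rho$, $\xi_i$ and $W$ is a Lissajous polynomial divided by a power of $D$.

***Definition* 4.** A real number $x$ is *admissible* if $D(x)\ne0$ and $W(x)<1$.

### 3.3. Reduction Theorem

***Theorem* 1.** If $\eta$ is small enough, depending only on $\nu$, the following statements hold.

(i) If $x$ is admissible, then $Q(x)<1$, $|\rho(x)|<1$, and some $z\in\mathbb Z^\nu$ satisfies $|\xi(x)-z|\le|\rho(x)|$.

(ii) For every $z\in\mathbb Z^\nu$ there is a sequence $x_n\to+\infty$ in $(2\pi/\omega_0)\mathbb Z$ such that

$$W(x_n)\le\tfrac12,\qquad\xi(x_n)\to z,\qquad\rho(x_n)\to0,\qquad x_n|D(x_n)|\to\infty.$$

#### 3.3.1. Admissible Points Give Integer Vectors

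*Proof of* (i). All implied constants are independent of $\eta$. The symbol $o(1)$ denotes a quantity that tends to $0$ with $\eta$, uniformly over admissible $x$.

*Step 1. Passage to an integer vector.* Each of the four terms of (6) is less than $1$. The first gives

$$S_j=\gamma_js\rho^j\big(1+O(\eta)\big)\qquad(1\le j\le p-1).\tag{7}$$

The right side of (5) is therefore $1+O(\eta)$. So $c_q=O(\eta)$ for $q<k$, and in particular $|c_q|\le1$ for these $q$. The second term gives

$$|\rho|<\eta|c_0|^p\le\eta.\tag{8}$$

Choose $N$ and $\delta$ as in (4), and write $X,\theta_j$ for $X(N),\theta_j(N)$. The third term gives

$$|\delta|^2\lesssim\rho^p|S_{p-1}|\lesssim\rho^p|\delta|.$$

Thus $|\delta|\lesssim\rho^p$ and $Q<1$. Also $|\delta|^3\lesssim\rho^p|S_j|$ for every $j$, by (7). Hence

$$-2\pi\theta_j=S_j\big(1+O(\rho^p)\big).\tag{9}$$

All the $\theta_j$ are nonzero, so $N\ne0$. As $|\theta|=o(1)$, this forces $|X|\gtrsim1$, and then $x=2\pi X(1+o(1))$.

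The fourth term gives $|U|<2$. By (8), $|c_0|^{-(p-1)/2}\le|\rho|^{-1}$. Therefore

$$|X|\lesssim|s|^{1-p}|\rho|^{3p/2-1},\qquad|X|\prod_j|\theta_j|\lesssim|\rho|^{p+1}.\tag{10}$$

*Step 2. Choice of the scale.* Apply the notation of Section 2.3 to $N$. Since no $\theta_j$ vanishes, $\tau_m\to\infty$ as $m\to\infty$. Let $m+1$ be the first index, at least $m_0$, for which $\tau_{m+1}\ge\beta$. Write $m+1=(p-1)n+l$ with $0\le l\le p-2$. Since $|\theta|=o(1)$, we have $1/n=o(1)$. Set

$$\lambda=|s|/\varepsilon_n,\qquad\mu=\rho\,n^{1/p}.$$

By (7) and (9), for $|n'-n|\le1$ and $0\le l'\le p-2$,

$$\tau_{(p-1)n'+l'}\asymp\lambda\,n^{n'-n}|\mu|^{l'+1}.\tag{11}$$

We claim that $|\mu|\lesssim1$. Suppose instead that $|\mu|$ exceeds a large constant depending only on $p$. By (11), each ratio $\tau_{m+i+1}/\tau_{m+i}$, for $0\le i\le p-2$, is comparable to $|\mu|$ or to $n|\mu|^{2-p}$. As $|\mu|\le n^{1/p}$, each ratio is $\gtrsim|\mu|$ and $\lesssim n$. Their product is $\asymp n$. It follows that

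$$\tau_{m+i}\lesssim\frac{n\tau_m}{|\mu|}\quad(0\le i\le p-2),\qquad\tau_m\gtrsim\frac1n,\qquad\tau_{m+i}\gtrsim|\mu|^{i-1}\quad(1\le i\le p-2).$$

Since $|\mu|$ is large, the first estimate gives $\tau_{m+i}<\beta m\tau_m$ for $0\le i\le p-2$. But $\tau_m<\beta$, so Proposition 3(c) forces $\chi_m\ge\beta m\tau_m$. Proposition 3(b) then yields

$$|X|\prod_j|\theta_j|\gtrsim n\tau_m^2\,|\mu|^{(p-2)(p-3)/2}\gtrsim\frac{|\mu|^p}n=\rho^p.$$

For small $\eta$ this contradicts (10), and the claim is proved.

From $\tau_{m+1}\ge\beta$ and (11) we now obtain

$$|\mu|\lesssim1,\qquad\lambda\gtrsim\lambda|\mu|\gtrsim1.\tag{12}$$

*Step 3. Only $H_{n,0},\dots,H_{n,k}$ occur in $N$.* By (3), $X(H_{n,k})\asymp\varepsilon_n^{1-p}n^{-3/2}$. So (10) and (12) give

$$\frac{|X|}{X(H_{n,k})}\lesssim\lambda^{1-p}|\mu|^{3p/2-1}n^{1/p}\lesssim\lambda^{1-p}n^{1/p}\lesssim n^{1/p}.\tag{13}$$

Apply Proposition 3(a) at the index $(p-1)(n-1)$. By the choice of $m$, the $p-1$ numbers $\tau$ involved there are less than $\beta$. Hence $|X|\ge\beta X(H_{n,0})$. With (3) and (13), this gives $\lambda^{p-1}\lesssim n^{k+1/p}$, so $\lambda\lesssim n^{1/2}$.

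Now write $N=\sum_{i=0}^{p-1}y_iH_{n,i}$ and apply Proposition 3(a) at the index $(p-1)n$. By (11), (12) and (13),

$$|y|\asymp\lambda|\mu|\lesssim n^{1/2}.\tag{14}$$

Let $k'$ be the largest index with $y_{k'}\ne0$. By (3) and (14),

$$X=y_{k'}X(H_{n,k'})\big(1+O(n^{-1/2})\big).\tag{15}$$

If $k'>k$, then $|X|\gtrsim nX(H_{n,k})$, contrary to (13). Thus $k'\le k$.

*Step 4. Identification of the scale.* The integer polynomial $g=\sum_iy_ig_i$ has degree at most $k$. By (2),

$$\theta_j=(-1)^n\gamma_j\varepsilon_nn^{-j/p}\big(g(j)+O(|y|/n)\big).\tag{16}$$

Put $b=(-1)^{n+1}s/(2\pi\varepsilon_n)$. Compare (16) with (7) and (9), using (12) and (14). We find

$$g(j)=b\mu^j+o(1)\,|b\mu|\qquad(1\le j\le p-1).$$

The difference of order $k+1$ of $g$ vanishes. Computing it on the points $1,\dots,k+2$ gives $b\mu(\mu-1)^{k+1}=o(1)\,|b\mu|$. Hence

$$\mu=1+o(1),\qquad g(j)=b\big(1+o(1)\big),\qquad|y|\asymp|b|,\qquad\rho^p\asymp1/n.\tag{17}$$

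*Step 5. Reading the integers.* Put $M=g(h)\ne0$, and write

$$g(h+u)g(h-u)=\sum_{q=0}^kG_q\,u^{2(k-q)}.\tag{18}$$

The $G_q$ are integers, and $G_0=-y_k^2$ because $k$ is odd. By (9), (16) and (17), the right side of (5) equals $g(h+u)g(h-u)/M^2+O(\rho^p)$. Therefore

$$c_q=G_q/M^2+O(\rho^p).\tag{19}$$

By (8), $|c_0|>|\rho|^{1/p}$. So $y_k\ne0$ and $c_0=-y_k^2M^{-2}(1+o(1))$. With (17), (15) and (3), this gives

$$s^2c_0=-(2\pi\varepsilon_ny_k)^2\big(1+o(1)\big),\qquad x^2=(2\pi)^{3-p}p^{2k+1}\varepsilon_n^{2-2p}n^{-3}y_k^2\big(1+o(1)\big).$$

Since $\rho^{3p}=n^{-3}(1+o(1))$, the choice of $\tilde\gamma$ yields

$$|U|=y_k^{2p}\big(1+o(1)\big).\tag{20}$$

As $|U|<2$, we conclude that $y_k=\pm1$ and $G_0=-1$.

The numbers $z_i=G_{2i-1}/G_0$ are therefore integers. By (19) and the bounds $|c_q|\le1$,

$$|\xi_i-z_i|\lesssim\rho^p/c_0^2\le|\rho|^{p-1}.$$

For small $\eta$, this gives $|\xi-z|\le|\rho|$. ∎

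#### 3.3.2. Every Integer Vector Is Reached

*Proof of* (ii). Let $z\in\mathbb Z^\nu$. We first construct an integer polynomial $\varphi(v)=1+\varphi_1v+\dots+\varphi_kv^k$. For $2\le2q\le k$, the coefficient of $v^{2q}$ in $\varphi(v)\varphi(-v)$ is

$$2\varphi_{2q}+2\sum_{i=1}^{q-1}(-1)^i\varphi_i\varphi_{2q-i}+(-1)^q\varphi_q^2.\tag{21}$$

Set $\varphi_{2i-1}=z_i$ for $1\le i\le\nu$. Reserve $\varphi_2,\varphi_6,\dots,\varphi_{4\nu-2}$ and $\varphi_k$, and set the other coefficients to zero. Since $z_i^2\equiv z_i\pmod2$, we can choose the integers $\varphi_2,\varphi_6,\dots,\varphi_{4\nu-2}$ in turn so that (21) equals $z_i$ for $q=2i-1$. These equations do not involve $\varphi_k$.

Define $g$ by $g(h+u)=-u^k\varphi(1/u)$, so that $M=g(h)=-\varphi_k$. Take $\varphi_k$ so large that

$$|g(j)/M-1|\le\eta^2\qquad(1\le j\le p-1).$$

In (18) we now have $G_0=-1$ and $G_{2i-1}/G_0=z_i$. Also $g=\sum_{l\le k}y_lg_l$, with integers $y_l$ and $y_k=1$.

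Let $N=\sum_ly_lH_{n,l}$, let $N_0$ be its coefficient of $a^0$, and set $x_n=2\pi N_0/\omega_0$. We let $n\to\infty$ with $z$, $\eta$ and $g$ fixed. Since $N=X\omega+O(|\theta|)$, the vector $\delta=x_n\omega-2\pi N$ is $O(|\theta|)$, which is $o(\varepsilon_n)$. By (2), (3) and (4), at $x=x_n$ we have

$$S_j\sim-2\pi(-1)^n\gamma_j\varepsilon_nn^{-j/p}g(j),\qquad Q=o(\varepsilon_n^2),\qquad x_n\sim2\pi X(H_{n,k}).$$

Hence $\rho\to0$, $c_q\to G_q/M^2$ and $\xi\to z$.

The second and third terms of (6) tend to $0$. Each ratio $s_j/(s\rho^j)$ has a limit $1+O(\eta^2)$. So does $|U|$, by the computation that led to (20). These last two constants depend only on $p$. Thus $\lim W(x_n)=\frac14+O(\eta^2)$, which is less than $\frac12$ for small $\eta$.

Finally, up to a factor independent of $n$, the product $x_n|D(x_n)|$ is at least $\varepsilon_n^{7-p}n^{-O(1)}$. It tends to infinity because $p\ge10$. Discarding finitely many terms of the sequence completes the proof. ∎

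## 4. Global Optimization of a Lissajous Polynomial

### 4.1. From Several Integer Variables to One Real Variable

For a given $\nu$, we fix once and for all the finitely many rationals $\eta,\tilde\gamma_j,\tilde\gamma$ of Theorem 1.

***Theorem* 2.** From $P\in\mathbb Z[z_1,\dots,z_\nu]$ of degree at most $d$, one can compute a Lissajous polynomial $F_P$, of degree bounded in terms of $\nu$ and $d$, such that $F_P(0)=-1$ and:

- if $P$ has no zero in $\mathbb Z^\nu$, then $F_P\le-1$ on $\mathbb R$;
- if $P$ has a zero in $\mathbb Z^\nu$, then, on $[0,\infty)$, $F_P$ is unbounded above and has infinitely many zeros.

*Proof.* Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. Set

$$L=d\,2^{d+1}\|P\|,\qquad R=1+\sum_i\xi_i^2,\qquad W_P=W+4P(\xi)^2+L^2\rho^2R^{2d}.$$

Choose $E\ge1$, computable from $d$, such that $D^{2E-1}W_P$ is a Lissajous polynomial. Define

$$F_P=(xD)^{2E}(1-W_P)-1.$$

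Where $xD=0$, we have $F_P=-1$.

Suppose that $F_P(x)>-1$. Then $D(x)\ne0$ and $W_P(x)<1$, so $x$ is admissible. Let $z$ be given by Theorem 1(i). Every point $w$ of the segment from $\xi$ to $z$ satisfies $\max(1,|w|)\le2R$. Hence $\sum_i|\partial_iP(w)|\le LR^d/2$, and

$$|P(z)|\le|P(\xi)|+\tfrac12LR^d|\rho|<\tfrac12+\tfrac12.$$

Since $P(z)$ is an integer, it is zero. This proves the first assertion.

Now suppose that $P(z)=0$. Along the sequence of Theorem 1(ii), $\limsup W_P(x_n)\le1/2$, so $F_P(x_n)\to+\infty$. On the other hand, a point with $\cos\omega_0x=-1$ has $Q\ge2$. It is not admissible, so $F_P\le-1$ there. Thus $F_P$ changes sign infinitely often. ∎

### 4.2. Undecidability

We use Sun's refinement of Matiyasevich's theorem [14]: for every recursively enumerable set $\mathcal A\subset\mathbb N$ there is an integer polynomial $P(v,z_1,\dots,z_{11})$ such that a natural number $v$ belongs to $\mathcal A$ exactly when $P(v,\cdot)$ has a zero in $\mathbb Z^{11}$. Accordingly, we take $\nu=11$ and $p=90$.

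***Theorem* 3.** There is a monic linear differential operator $\mathcal L$, with constant coefficients in $\mathbb Z[\omega_0,\dots,\omega_{89}]$, for which each of the following questions is undecidable. The input is a solution $F$ of $\mathcal LF=0$ on $[0,\infty)$, given by initial values in $K$.

1) Does $F$ have a zero?

2) Does $F$ have infinitely many zeros?

3) Is $F\le0$ everywhere?

4) Is $F$ bounded above?

5) Is $x=0$ a global maximizer of $F$?

*Proof.* Take $\mathcal A$ recursively enumerable but not recursive, and let $F_v$ be the function given by Theorem 2 for $P(v,\cdot)$. The degrees of the $F_v$ have a common bound $\Delta$. Each $F_v$ is a linear combination of functions $x^je^{i(w\cdot\omega)x}$ with $j\le\Delta$, $w\in\mathbb Z^{90}$ and $|w|\le\Delta$. Hence it is annihilated by

$$\mathcal L=\prod_{w\in\mathbb Z^{90},\ |w|\le\Delta}\left(\frac{d^2}{dx^2}+(w\cdot\omega)^2\right)^{\Delta+1}.$$

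The derivatives of $F_v$ at $0$ belong to $K$ and are computable from $v$. By Theorem 2, the answer to any one of the five questions decides whether $v\in\mathcal A$. ∎

***Corollary* 1.** For $p=90$, no algorithm decides, given trigonometric Lissajous polynomials $A$ and $B$, whether $A(x)\le x^4B(x)$ for all $x\ge0$. Without the factor $x^4$, the question is decidable.

*Proof.* Outside the sines and cosines, $x$ enters $W_P$ only through $U^2$. So $D^{2E}(1-W_P)=A-x^4B$ with $A$ and $B$ trigonometric. By the proof of Theorem 2, this function is nowhere positive if $P$ has no integer zero. Otherwise it is positive at arbitrarily large $x$.

The $\omega_r$ are linearly independent over $\mathbb Q$, so by Kronecker's theorem the curve, restricted to $x\ge0$, is dense in a product of circles. Hence $A\le B$ holds along the curve exactly when it holds on that product. Tarski's quantifier elimination [15] decides this, since signs in $K$ are computable. ∎

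***Corollary* 2.** With $A$ and $B$ as in Corollary 1, let

$$f(t)=t^7A(1/t)-t^3B(1/t)\quad(0<t\le1),\qquad f(0)=0.$$

Then $f$ is of class $C^1$ on $[0,1]$ and has a computable Lipschitz constant. No algorithm decides, from $A$ and $B$, whether $0$ is a global maximizer of $f$.

*Proof.* The functions $A,B,A',B'$ have computable bounds, so $|f'(t)|\le Ct$ with $C$ computable. Moreover $f(t)=t^7(A(x)-x^4B(x))$ for $x=1/t$. The proof of Corollary 1 now applies. ∎

These are Hölder functions of the kind considered in [3], so their maximum can be computed to any accuracy $\varepsilon>0$. Corollary 2 shows that exact optimality nevertheless cannot be decided.

***Remark* 1.** The points $x_n$ of Theorem 1 lie in $(2\pi/\omega_0)\mathbb Z$. So it is also undecidable, given $v$, whether the sequence $q\mapsto-F_v(2\pi q/\omega_0)$ is positive. All these real sequences satisfy one fixed linear recurrence with constant real coefficients.

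***Remark* 2.** The proof depends on the recurrence (1), which is special to these transcendental frequencies. It gives no conclusion about differential equations or recurrences with algebraic data.

## 5. Numerical Illustration

The value $p=4$ is too small for Section 3, but it shows the approximations of Section 2 at work. Here

$$\omega\approx(1.04169147,\ 1.00833609,\ 0.50138916,\ 0.16686510).$$

The first basis is $(1,0,0,0)$, $(1,1,0,0)$, $(2,2,1,0)$, $(6,6,3,1)$. The recurrence (1) continues as follows.

| Vector | Coordinates |
|---|---|
| $V_4=5V_3+V_0$ | $(31,\ 30,\ 15,\ 5)$ |
| $V_5=6V_4+V_1$ | $(187,\ 181,\ 90,\ 30)$ |
| $V_6=7V_5+V_2$ | $(1311,\ 1269,\ 631,\ 210)$ |
| $V_7=9V_6+V_3$ | $(11805,\ 11427,\ 5682,\ 1891)$ |

At $x=2\pi\cdot11805/\omega_0$, the numbers of turns made by the four oscillations are

$$\frac{x\omega}{2\pi}\approx(11805,\ 11426.999,\ 5682.008,\ 1891.004).$$

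The curve has almost closed. For $p=8\nu+2$, Theorem 1 reads the $\nu$ integer variables from the gaps left at near returns of this kind.
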